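# An Aizerman-type Theorem for Controllability and Minimality of Deep State-space Models with Square Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies deep Structured State-space Models (SSMs), in which linear recurrent units alternate with static bi-Lipschitz maps called scaffoldings. It asks whether a nonlinear scaffolding can destroy global controllability when no invertible linear one can. The answer is no, at any depth, provided that the layers have square nonsingular transfer matrices and no inner layer has a pole at 1. Any two states can then be joined in a number of steps that depends only on the layers and the bi-Lipschitz bounds. The same equivalence holds for minimality, meaning controllability together with observability. Hence the classical test that excludes pole-zero cancellation certifies these global properties, even when the differential dynamics is uncontrollable along some trajectories. The equivalence does not extend to output feedback: a smooth, minimal two-layer SSM is constructed that no causal output feedback stabilises globally.

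## I. Introduction

Structured State-space Models (SSMs) are sequence models built from Linear Recurrent Units (LRUs) and static nonlinearities. In system identification they can be read as deep Wiener models [2]. Before such a model is used for control, one would like to know whether its state can be steered and whether it contains redundant states.

Zakwan, Gupta, Karimi, Balta and Ferrari-Trecate [1] address this for one LRU between two bi-Lipschitz scaffoldings. They compare the Gramians of the differential dynamics with those of the LRU, and they leave deep models aside. With several layers, a scaffolding sits between the zeros of one layer and the poles of the next. Its Jacobian can rotate along a trajectory, so that a zero at $-10$ cancels a pole at $+10$ in the differential dynamics. This happens in Section III-D, and it shows that the Gramian argument cannot extend to deep models.

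This raises the question of the paper: *if a deep SSM is controllable for all invertible linear scaffoldings, is it globally controllable for all bi-Lipschitz ones?* The analogous assertion for stability, Aizerman's conjecture, is false. For controllability it turns out to be true, under the assumptions below.

**Related work:** The linear theory of series connections goes back to Gilbert [3]. The closest nonlinear results known to me are Nešić's exact tests for two linear blocks around a scalar power nonlinearity [4], [5]. Algebraic controllability tests also exist for continuous-time conewise linear systems [6] and for linear systems with convex constraints [7], [8]. These works rely on polynomial, conic or convex structure, which a general bi-Lipschitz map lacks. The recent study [9] concerns a different architecture, in which every state coordinate passes through an invertible scalar activation.

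The separation principles in [1], [10] assume that a contracting controller and a contracting observer are available. Continuous-time counterexamples to global separation, based on finite escape, are given in [11]. The counterexample here is globally Lipschitz.

Several tools are borrowed. The positive-eigenvector argument is in the tradition of Brammer [7], and the patching of trajectories follows Willems [12]. Lemma 3 is a matrix form of the scaling used by Forster [13]. The random selection in Theorem 1 follows Cassels' approach to the Shapley–Folkman theorem [14]. Linearising by blow-up is standard in bi-Lipschitz geometry.

For square layers with nonsingular transfer matrices, and no pole at 1 in an inner layer, the contributions are the following:

- Controllability for all invertible linear scaffoldings is shown to be equivalent to global controllability for all bi-Lipschitz ones, with a horizon that is uniform for given bi-Lipschitz bounds.
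- The same equivalence is proved for minimality, which gives a finite pole-zero test.
- It is shown that minimality does not imply global stabilisability by output feedback, even for two layers.

Section II defines the model and treats linear cascades. Section III proves the results. Section IV computes an exact steering horizon, and Section V lists the cases left open.

## II. Preliminaries

*Notations.* The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbb B(c,\varepsilon)$ is a closed ball. A map $f:\mathbb R^m\to\mathbb R^m$ is $(\mu,\nu)$-bi-Lipschitz, with $0<\mu\le\nu$, if
$$\mu\|v-v'\|\le\|f(v)-f(v')\|\le\nu\|v-v'\|\quad\text{for all }v,v'.$$
Such a map is bijective, by invariance of domain.

Let $\mathcal R$ be the set of finitely supported real sequences on $\mathbb Z$, and $\mathcal K$ the set of sequences that vanish in the far past. The shift is $(\sigma f)_k=f_{k+1}$, and $\delta_t$ is the unit impulse at time $t$. Under convolution, $\mathcal K$ is the field of formal Laurent series in $\sigma^{-1}$. Hence $P(\sigma)$ acts bijectively on $\mathcal K^r$ whenever $P$ is an $r\times r$ polynomial matrix with $\det P\not\equiv0$.

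### A. Deep SSMs

Fix $L$ real linear layers, and let $\mathcal S=(\mathcal S_1,\dots,\mathcal S_{L-1})$ be bi-Lipschitz maps of $\mathbb R^m$. The model $\Sigma_{\mathcal S}$ is
$$x^i_{k+1}=A_ix^i_k+B_iu^i_k,\qquad y^i_k=C_ix^i_k+D_iu^i_k,\qquad u^{i+1}_k=\mathcal S_i(y^i_k),\tag{1}$$
where $u^i,y^i\in\mathbb R^m$. Its state is $x=(x^1,\dots,x^L)\in\mathbb R^n$, its input is $u=u^1$, and its output is $y=y^L$. Scaffoldings of the same width before the first layer or after the last are bijections, so they are omitted.

A *trajectory* is a solution of (1) on a time interval. Its *size* is the largest norm of any of its variables. Layers $2,\dots,L-1$ are called *inner*. Put
$$G_i(\lambda)=D_i+C_i(\lambda I-A_i)^{-1}B_i,\qquad R_i(\lambda)=\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}.$$
The *poles* of layer $i$ are the eigenvalues of $A_i$, and its *zeros* are the roots of $\det R_i$. Two assumptions hold throughout.

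- **(A1)** $\det G_i\not\equiv0$, equivalently $\det R_i\not\equiv0$, for every $i$.
- **(A2)** No inner layer has a pole at $1$.

Assumption (A1) allows $D_i=0$. Assumption (A2) is void for $L=2$ and holds for all stable LRUs.

Let $\mathcal F=\mathcal F(\mu,\nu)$ be the set of tuples of $(\mu,\nu)$-bi-Lipschitz maps that fix the origin. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence. A *constant* may depend on the layers and on $\mu,\nu$, but not on $\mathcal S\in\mathcal F$. The constant $K$ may increase from line to line.

**Definition 1.** The model is *controllable* if every state can be steered to every state in finitely many steps. Two states are *indistinguishable*, written $x\sim\tilde x$, if they produce the same output sequence for every input sequence. The model is *observable* if $x\sim\tilde x$ implies $x=\tilde x$. It is *minimal* if it is controllable and observable.

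### B. Linear cascades

For a tuple $T$ of invertible real matrices, $\Sigma_T$ is a linear system. Consider the conditions

- **(LC)** every $\Sigma_T$ is controllable;
- **(LO)** every $\Sigma_T$ is observable.

Steering a cascade steers each block of consecutive layers. Thus such blocks inherit (LC), as well as (A1) and (A2).

**Proposition 1.**

(a) If every layer is controllable and no zero of a layer is a pole of a later layer, then (LC) holds. If every layer is observable and no pole of a layer is a zero of a later layer, then (LO) holds.

(b) Under (LC), no real zero of a layer is a pole of a later layer. For $m=1$, this also holds for non-real zeros.

(c) Under (LC), for every $\mathcal S\in\mathcal F$, each state $\xi$ is the successor of a pair $(x,u)$ of norm at most $K\|\xi\|$.

*Proof.* (b) Let a real $\lambda$ be a zero of layer $i$ and a pole of layer $j>i$. Choose a nonzero real vector with $(p^{\mathsf T},\omega^{\mathsf T})R_i(\lambda)=0$. Since layer $i$ is controllable, $\omega\ne0$.

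Let $(\hat A,\hat B)$, with state $\hat x$, describe layers $i+1,\dots,j$ joined by identity maps. This pair is controllable, so a real left eigenvector $q$ for $\lambda$ has $q^{\mathsf T}\hat B\ne0$. Choose an invertible $T_i$ with $q^{\mathsf T}\hat BT_i=\omega^{\mathsf T}$. Then $p^{\mathsf T}x^i+q^{\mathsf T}\hat x$ is multiplied by $\lambda$ at each step, whatever the input. This contradicts (LC). For $m=1$ and complex $\lambda$, take $T_i=1$ and rescale $q$.

(a) and (c). Given $\lambda$ and $\xi$, consider the equations
$$(A_i-\lambda I)x^i+B_iu^i=\xi^i,\qquad u^{i+1}=\mathcal S_i(C_ix^i+D_iu^i).$$
Let $j$ be the last layer with a pole at $\lambda$, or $j=1$ if there is none. Suppose that layer $j$ is controllable and no earlier layer has a zero at $\lambda$. Solve for $(x^j,u^j)$ with a fixed right inverse of $[A_j-\lambda I\ \ B_j]$. Then proceed outwards:
$$x^i=(A_i-\lambda I)^{-1}(\xi^i-B_iu^i)\ \ (i>j),\qquad (x^i,u^i)=R_i(\lambda)^{-1}\big(\xi^i,\mathcal S_i^{-1}(u^{i+1})\big)\ \ (i<j).$$
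For linear $\mathcal S$ and all complex $\lambda$, this verifies the Hautus test. Transposition gives the second half of (a). For $\lambda=0$, the supposition holds by (b), and the formulas give (c). ∎

## III. Main results

### A. Linearisation by zooming

**Definition 2.** A tuple $\mathcal S'$ is a *zoom* of $\mathcal S$ if there are $s>0$ and a trajectory $\bar w$ of $\Sigma_{\mathcal S}$ on $k\ge0$ such that
$$\mathcal S_i'(v)=\frac{\mathcal S_i(\bar y^i_k+sv)-\mathcal S_i(\bar y^i_k)}{s}\quad\text{for all }i,k,v.$$

In that case $w\mapsto\bar w+sw$ is a bijection from the trajectories of $\Sigma_{\mathcal S'}$ on $k\ge0$ to those of $\Sigma_{\mathcal S}$. For $\mathcal S\in\mathcal F$, the choice $\bar w=0$ gives the *dilation* $\mathcal S^{s}(v)=\mathcal S(sv)/s$.

By (A1) and inversion over $\mathcal K$, layer 1 has a trajectory with any prescribed constant output on $k\ge0$. By (A2), the inner layers can then be placed at equilibrium. Hence every bi-Lipschitz tuple has a zoom that fixes the origin, and it suffices to study controllability and observability on the sets $\mathcal F$.

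**Lemma 1.** Every nonempty closed set $\mathcal Z\subset\mathcal F$ that contains all zooms of its members contains a linear tuple.

*Proof.* Suppose that $\mathcal S\in\mathcal Z$ and that $\mathcal S_1,\dots,\mathcal S_{i-1}$ are linear. By Rademacher's theorem, $\mathcal S_i$ is differentiable at some point $\bar y$.

Layers $1,\dots,i$ form a linear system with nonsingular transfer matrix. They therefore have a trajectory with $y^i_k=\bar y$ for all $k\ge0$. Place layers $i+1,\dots,L-1$ at equilibrium, and start layer $L$ anywhere. Each scaffolding is now either linear or evaluated at a constant point, so this trajectory defines a zoom for every $s>0$.

As $s\to0$, a subsequence of these zooms converges to a member of $\mathcal Z$. Its first $i-1$ maps are unchanged, and its $i$-th map is the derivative of $\mathcal S_i$ at $\bar y$. Induction on $i$ completes the proof. ∎

**Lemma 2.** Assume (LC). There are constants $h_0,K$ and $\varepsilon>0$ with the following property. For each $\mathcal S\in\mathcal F$, there are states $x_0,c$ and a horizon $h\le h_0$ such that every point of $\mathbb B(c,\varepsilon)$ is reached from $x_0$ in $h$ steps by a trajectory of size at most $K$.

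*Proof.* Call $\mathcal S$ *good* if there are $x_0,c,h,\varepsilon$ and a continuous map $U$ from the closed unit ball of $\mathbb R^n$ to input words of length $h$, such that the final state $F(\xi)$ under $U(\xi)$ satisfies
$$\max_{\|\xi\|\le1}\|F(\xi)-c-2\varepsilon\xi\|<\varepsilon.\tag{2}$$
For fixed data, (2) is an open condition on $\mathcal S$. If a zoom of $\mathcal S$ is good, then so is $\mathcal S$, through $w\mapsto\bar w+sw$. Linear tuples are good by (LC).

The tuples that are not good thus form a closed set, invariant under zooms, with no linear member. By Lemma 1 this set is empty. By compactness, finitely many sets of data cover $\mathcal F$, which gives uniform constants.

Finally, for $b\in\mathbb B(c,\varepsilon)$, the map $\xi\mapsto\xi+(b-F(\xi))/(2\varepsilon)$ sends the unit ball into itself by (2). Brouwer's theorem gives $\xi$ with $F(\xi)=b$. ∎

### B. Controllability of deep SSMs

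Lemma 2 gives no control over the centre of the ball. To cancel the centre, many short input segments will be combined. Their effects grow or decay at different rates in different modes, and the next lemma chooses amplitudes that balance them.

**Lemma 3.** For invertible $M_0,\dots,M_{q-1}\in\mathbb R^{d\times d}$, there are $s_j>0$ and an invertible $\Lambda$ such that the matrices $E_j=s_j\Lambda M_j$ satisfy
$$\|E_j\|_F=1,\qquad\sum_jE_jE_j^{\mathsf T}=\frac qd\,I.$$

*Proof.* Put $W(t)=\sum_je^{t_j}M_jM_j^{\mathsf T}$. The difference $\log\det W(t)-d\max_jt_j$ is bounded below, so $\log\det W$ attains a minimum on the hyperplane $\sum_jt_j=0$. At the minimum, the partial derivatives $e^{t_j}\operatorname{tr}(W^{-1}M_jM_j^{\mathsf T})$ are equal, and their sum is $d$. Take $s_j=e^{t_j/2}$ and $\Lambda=\sqrt{q/d}\,W^{-1/2}$. ∎

**Theorem 1 (Controllability).** Under (A1) and (A2), the following are equivalent.

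1. $\Sigma_T$ is controllable for every tuple $T$ of invertible matrices.
2. $\Sigma_{\mathcal S}$ is controllable for every bi-Lipschitz tuple $\mathcal S$.
3. For all $0<\mu\le\nu$, there are $N$ and $K$ such that, for every $\mathcal S\in\mathcal F(\mu,\nu)$, any $x$ can be steered to any $x'$ in exactly $N$ steps by a trajectory of size at most $K(\|x\|+\|x'\|)$.

*Proof.* Statement 3 implies statement 2 by the reduction after Definition 2, and statement 2 clearly implies statement 1.

Assume (LC). We prove statement 3 by induction on $L$. The case $L=1$ is linear. For $L\ge2$, let $N_0\ge1$ be a horizon valid for all proper blocks of consecutive layers. A common horizon exists because a trajectory can pass through the origin and wait there.

*Step 1: pulses and charges.* Split the variables into
$$e=(x^1,u^1,x^L)\in\mathbb R^r,\qquad z=(y^1,u^2,x^2,y^2,\dots,y^{L-1},u^L).$$
The *core equations* are those of the inner layers and of all the scaffoldings. They involve only $z$. Apart from the definition of $y^L$, the remaining equations are
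$$P(\sigma)e=Jz,\qquad P(\lambda)=R_1(\lambda)\oplus(A_L-\lambda I),\qquad Jz=(0,\,y^1,\,-B_Lu^L).\tag{3}$$

A *pulse* is a finitely supported solution of the core equations. Two core solutions with disjoint supports add up to a core solution, since the only nonlinear equations are static.

The quotient
$$V=\mathcal R^r/P(\sigma)\mathcal R^r=V_1\oplus V_L$$
splits according to the two blocks of $P$. The summands are annihilated by $\det R_1(\sigma)$ and $\det(A_L-\sigma I)$, respectively, so they are finite-dimensional. For the same reason, the eigenvalues of $\sigma$ on $V_1$ are zeros of layer 1, and those on $V_L$ are poles of layer $L$.

Fix bases of $V_1$ and $V_L$, and declare their union orthonormal. Let $M=\sigma^{-1}$ denote the delay on $V$. The *charge* of a pulse $z$ is the class $[Jz]\in V$. Delaying a pulse by one step multiplies its charge by $M$.

Define $\Pi(\zeta^1,\zeta^L)=-[(\zeta^1,0,\zeta^L)\delta_{-1}]$. Suppose that $e\in\mathcal K^r$, that $f\in\mathcal R^r$ vanishes for $k\ge h$, and that $(Pe)_k=f_k$ for $k<h$. Truncation gives $P(e\mathbf 1_{k<h})=f+(x^1_h,0,x^L_h)\delta_{h-1}$. Therefore
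$$[f]=M^h\Pi(x^1_h,x^L_h).\tag{4}$$
This identity also holds for each block separately.

The map $\Pi$ is onto. Indeed, take sequences $f$ representing a basis of $V$, solve $Pe=f$ in $\mathcal K^r$, and apply (4) with one large $h$.

Steps 2–4 prove the following claim. It is trivial if $V=0$, so assume $d=\dim V\ge1$.

> **Claim.** There are constants $H',K$ such that, for every $\mathcal S\in\mathcal F$, each $v\in V$ is the charge of a pulse supported in $[0,H')$ and of size at most $K\|v\|$.

*Step 2: two families of charges.* Steer layers $1,\dots,L-1$ from zero to $(\zeta^1,0,\dots,0)$ in $N_0$ steps, and put $u^L=\mathcal S_{L-1}(y^{L-1})$. The core variables, extended by zero, form a pulse. By (4) and the surjectivity of $\Pi$, the choice of $\zeta^1$ prescribes the $V_1$-component of its charge.

Likewise, steering layers $2,\dots,L$ from zero to $(0,\dots,0,\zeta^L)$, with $y^1=\mathcal S_1^{-1}(u^2)$, prescribes the $V_L$-component. This gives the first family:

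(α) for each $i\in\{1,L\}$ and each basis vector $b$ of $V_i$, two charges whose $V_i$-components are $b$ and $-b$.

Next, use Lemma 2 to steer $x_0$ to $c+(\zeta^1,0,\dots,0,\zeta^L)$, for all $\|\zeta\|\le\varepsilon$. The inner layers have the same initial and final states in all these trajectories. By induction, their core parts can be completed to pulses by one common prefix and one common suffix. For $L=2$, no completion is needed.

Apply (4) to the difference of two such trajectories. It shows that the charge for $\zeta$ differs from the charge for $\zeta=0$ by $M^h\Pi\zeta$. Recall that $\Pi$ is onto and $h\le h_0$. After a delay by $N_0$, this gives the second family:

(β) a ball $\mathbb B(g_*,\eta)$ of charges, where $\eta>0$ is a constant.

All pulses in (α) and (β) have size at most $K$ and support in a fixed interval $[0,H_0)$. Their charges have norm at most $K$.

*Step 3: the charges lie in no half-space.* Form a finite list from the charges in (α), the centre $g_*$, and the points $g_*+\eta b$ for all basis vectors $b$. Consider the closed convex cone
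$$\mathcal C=\{\ell\in V^*:\ \ell(M^jg)\ge0\text{ for all listed }g\text{ and all }j\ge0\}.$$
It contains no line, because the list spans $V$. It is invariant under $\ell\mapsto\ell M$.

Suppose that $\mathcal C\ne\{0\}$. Brouwer's theorem on a compact base of $\mathcal C$ gives a nonzero $\ell\in\mathcal C$ with $\ell M=a\ell$ and $a>0$. If $\ell$ vanished on one summand of $V$, then (α) would force it to vanish on the other. Hence $a$ is an eigenvalue of $M$ on both summands. But then the real number $1/a$ is a zero of layer 1 and a pole of layer $L$, contradicting Proposition 1(b).

Thus $\mathcal C=\{0\}$, and the vectors $M^jg$ generate $V$ as a convex cone. Finitely many of them therefore contain the origin in the interior of their convex hull. This property persists under small changes of the list.

The argument applies to every list with the prescribed form and norm bound, and these lists form a compact set. Hence there are constants $j_0$ and $\gamma>0$ such that the convex hull of the vectors $M^jg$ with $j\le j_0$ contains $\mathbb B(0,\gamma)$.

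Choose a constant $\theta\in(0,1)$ with $\theta K\le(1-\theta)\gamma$. Then $-\theta g_*/(1-\theta)$ is a convex combination of these vectors. Define a random ball $\mathbb B(X,Y)$ as follows. With probability $\theta$, it is $\mathbb B(g_*,\eta)$. Otherwise it is a single point $M^jg$, drawn with the weights of that combination. Then
$$\mathbb EX=0,\qquad\|X\|\le K,\qquad0\le Y\le\eta,\qquad\mathbb EY=\theta\eta.\tag{5}$$
Every point of the random ball is the charge of a pulse of size at most $K$, supported in $[0,H)$ with $H=H_0+j_0$.

*Step 4: adding pulses at balanced scales.* With $K$ as in (5), fix an integer $q$ such that
$$\theta\eta q/d\ge2\Delta+1,\qquad\Delta=\sqrt{q(K^2+\eta^2)}.$$
Apply Lemma 3 to $M_j=M^{jH}$, $0\le j<q$. The resulting $s_j,\Lambda,E_j$ do not depend on $\mathcal S$.

For each $j$, independently, draw the random ball $\mathbb B(X_j,Y_j)$ that belongs to the dilation $\mathcal S^{s_j}\in\mathcal F$. Multiplying a pulse for $\mathcal S^{s_j}$ by $s_j$ gives a pulse for $\mathcal S$. Delay the $j$-th pulse by $jH$ and add them. For any $v_j\in\mathbb B(X_j,Y_j)$, this produces a pulse for $\mathcal S$ with charge
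$$\sum_js_jM^{jH}v_j=\Lambda^{-1}\sum_jE_jv_j.\tag{6}$$
It is supported in $[0,qH)$ and has size at most $K\max_js_j$.

Put $\bar X=\sum_jE_jX_j$ and $Q=\sum_jY_jE_jE_j^{\mathsf T}$. Independence and (5) give
$$\mathbb EQ=\frac{\theta\eta q}{d}I,\qquad\mathbb E\big(\|\bar X\|^2+\|Q-\mathbb EQ\|_F^2\big)\le\Delta^2.$$
Fix an outcome in which both norms are at most $\Delta$. The smallest singular value of $Q$ is then at least $\Delta+1\ge\|\bar X\|+1$.

For $\|\xi\|\le1$, the choice $v_j=X_j+Y_jE_j^{\mathsf T}\xi$ is admissible and gives $\sum_jE_jv_j=\bar X+Q\xi$. These points cover the unit ball. Hence the charges (6) cover $\Lambda^{-1}\mathbb B(0,1)$, which contains $\mathbb B(0,\beta)$ for a constant $\beta>0$.

For $v\ne0$, apply this conclusion to $\mathcal S^s$ with $s=\|v\|/\beta$, and multiply the pulse by $s$. For $v=0$, use the zero pulse. This proves the Claim with $H'=qH$.

*Step 5: steering.* Put $t=r+1$. Given $x$, use zero inputs forwards and Proposition 1(c) backwards. This gives a trajectory $(e,z)$ on $\mathbb Z$ with state $x$ at time $0$ and size at most $K\|x\|$ on $[-t-1,t+1]$.

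Let $e'=e\mathbf 1_{k\le t}$. Let $z'$ be a core solution that agrees with $z$ up to time $t$, steers the inner layers to zero in the next $N_0$ steps, and vanishes afterwards. For $L=2$, simply truncate $z$. By induction, the defect $f=Jz'-Pe'$ has size at most $K\|x\|$, and it is supported in $[t,t+N_0]$.

The Claim gives a pulse $z''$ with charge $-[f]$, supported in the following $H'$ steps. Hence $f+Jz''=Pe''$ for some $e''\in\mathcal R^r$. In the identity
$$\det P(\sigma)\,e''=\operatorname{adj}P(\sigma)\,(f+Jz''),$$
all polynomials have degree at most $r$. Comparing extreme nonzero terms shows that the support of $e''$ extends at most $r$ steps beyond any interval supporting $f+Jz''$. In particular, $e''_k=0$ for $k\le0$. Also, $e''$ depends linearly on $f+Jz''$, which lies in a fixed finite-dimensional space, so its size is at most $K\|x\|$.

The pair $(e'+e'',\,z'+z'')$ satisfies both (3) and the core equations. It steers $x$ to zero in a constant number of steps, with size at most $K\|x\|$.

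To steer zero to $x$, take instead $e'=e\mathbf 1_{k\ge-t}$. Let $z'$ start from zero and agree with $z$ from time $-t$ on, and place $z''$ just before it. The defect is now supported in $[-t-N_0,-t-1]$, so $e''_k=0$ for $k\ge0$, and the same bounds hold. Passing from $x$ through zero to $x'$ proves statement 3. ∎

**Corollary 1 (State feedback).** Assume (A1), (A2) and (LC). For every $\mathcal S\in\mathcal F$ and $\rho\in(0,1)$, some static state feedback, possibly discontinuous, gives $\|x_k\|\le K_\rho\rho^k\|x_0\|$. The constant $K_\rho$ does not depend on $\mathcal S$.

*Proof.* Let $W(x)$ be the infimum of $\sum_{k\ge0}\rho^{-k}\|x_k\|$ over all trajectories from $x$. Theorem 1 gives $\|x\|\le W(x)\le K_\rho\|x\|$. Writing $x^+$ for the successor, we have $W(x)=\|x\|+\rho^{-1}\inf_uW(x^+)$. So each $x\ne0$ admits an input with $W(x^+)\le\rho W(x)$. At the origin, take $u=0$. ∎

### C. Observability of deep SSMs

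A single indistinguishable pair can disappear when one zooms. Controllability in a fixed number of steps allows the pair to be reproduced at every state, and this survives zooming.

**Theorem 2 (Minimality).** Under (A1) and (A2), $\Sigma_{\mathcal S}$ is minimal for every bi-Lipschitz tuple $\mathcal S$ if and only if $\Sigma_T$ is minimal for every tuple $T$ of invertible matrices.

*Proof.* Necessity is clear. Assume (LC) and (LO). By Theorem 1, only observability remains. Suppose that $x\sim\tilde x$ and $x\ne\tilde x$, for some $\mathcal S\in\mathcal F$.

Under any common input, the two successors are again indistinguishable. They are also distinct. To see this, choose invertible matrices $T_i$ sending $\tilde y^i-y^i$ to $\tilde u^{i+1}-u^{i+1}$. This is possible because the two vectors are either both zero or both nonzero. If the successors coincided, then $\tilde x-x$ would be a nonzero state of $\Sigma_T$ with zero output and zero successor under zero input. That contradicts (LO).

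Run both states with zero input. The index of the first layer in which they differ cannot decrease, so it is eventually constant, say $i$. After replacing the pair by a later one, the layers before $i$ agree, and $a=\tilde x^i-x^i$ satisfies $A_i^ka\ne0$ for all $k$.

For any state $\xi$, steer $x$ to $\xi$ in exactly $N$ steps. The same input takes $\tilde x$ to a state $\tau(\xi)$ with
$$\tau(\xi)\sim\xi,\qquad\|\tau(\xi)-\xi\|\le b,\qquad\tau(\xi)^i-\xi^i=A_i^Na\ne0.$$
Here $b$ does not depend on $\xi$, because the transition map is Lipschitz in the state, uniformly in the input.

The iterates of $\tau$ therefore go to infinity in steps of length at most $b$. So for every $\xi$ and $t>0$, some $\xi'\sim\xi$ satisfies $t\le\|\xi'-\xi\|\le t+b$. For the dilation $\mathcal S^s$, the same holds with $b/s$ in place of $b$.

Let $\mathcal Z\subset\mathcal F$ consist of the tuples for which every state has an indistinguishable partner at every distance $t>0$. Indistinguishability is preserved under joint limits of tuples and states. Hence $\mathcal Z$ is closed and contains every limit point of $\mathcal S^s$ as $s\to\infty$. It also contains all zooms of its members, since a zoom only translates and rescales initial states. By Lemma 1, it contains a linear tuple, which contradicts (LO). ∎

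Proposition 1 turns the two theorems into a finite test.

**Corollary 2 (Pole-zero test).** Assume (A1) and (A2).

(a) If every layer is controllable and no zero of a layer equals a pole of a later layer, then $\Sigma_{\mathcal S}$ is controllable for every bi-Lipschitz $\mathcal S$. The converse holds if $m=1$ or if all poles are real.

(b) If every layer is minimal and no zero of a layer equals a pole of another layer, then $\Sigma_{\mathcal S}$ is minimal for every bi-Lipschitz $\mathcal S$.

The test places no restriction on $\nu/\mu$, and it requires neither smoothness nor monotonicity of the scaffoldings.

### D. Separation principle for deep SSMs

A minimal linear system can be stabilised by output feedback. This property does not transfer to bi-Lipschitz scaffoldings.

**Theorem 3 (Failure of separation).** There is a smooth bi-Lipschitz map $\mathcal S$ of $\mathbb R^2$, with $\mathcal S(0)=0$, for which the two-layer SSM
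$$x^1_{k+1}=10x^1_k+u_k,\qquad x^2_{k+1}=\mathcal S(x^1_k),\qquad y_k=10x^2_k+\mathcal S(x^1_k)\tag{7}$$
is minimal and has the following property. For every causal law $u_k=\kappa_k(y_0,\dots,y_k)$, some initial state gives $\|x^1_k\|>3$ for all $k\ge0$.

*Proof.* Both layers are minimal. The first has its poles at $10$ and no zeros. The second has its poles at $0$ and its zeros at $-10$. By Corollary 2, (7) is minimal for every bi-Lipschitz $\mathcal S$.

Choose a smooth function $\vartheta$ equal to $\pi$ on $[0,1]$ and to $0$ on $[2,\infty)$. Within distance $2$ of each $c\in6\mathbb Z^2$, let $\mathcal S$ rotate $v$ about $c$ through the angle $\vartheta(\|v-c\|)$. Elsewhere, let $\mathcal S$ be the identity. The inverse is obtained from $-\vartheta$. Both maps are smooth with periodic Jacobians, so $\mathcal S$ is bi-Lipschitz.

Call a closed unit disc *even* if its centre lies in $(3,3)+6\mathbb Z^2$, and *odd* if its centre $c$ lies in $6\mathbb Z^2\setminus\{0\}$. On even discs $\mathcal S(v)=v$, and on odd discs $\mathcal S(v)=2c-v$. All these discs lie in $\{\|v\|>3\}$. Since $6\sqrt2+1<10$, every disc of radius $10$ contains one of each kind.

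Fix a causal law, and consider the initial states $(a,-a/10)$. We construct nested closed discs $\mathcal D_k$ with two properties:

- the outputs $y_0,\dots,y_k$ are the same for all $a\in\mathcal D_k$;
- on $\mathcal D_k$ one has $x^1_k=10^ka+\text{const}$, and the image is a unit disc of the parity of $k$.

Let $\mathcal D_0$ be any even disc, so that $y_0=0$. Given $\mathcal D_k$, the input $u_k$ is the same for all its points. Hence $x^1_{k+1}$ fills a disc of radius $10$. Let $\mathcal D_{k+1}$ be the preimage of a unit disc of parity $k+1$ inside it. On $\mathcal D_{k+1}$,
$$y_{k+1}=10\,\mathcal S(x^1_k)+\mathcal S(x^1_{k+1})=\big(10(-10)^k+(-10)^{k+1}\big)a+\text{const},$$
which does not depend on $a$. This completes the construction. The point in $\bigcap_k\mathcal D_k$ gives the required initial state. ∎

Theorem 3 is consistent with [1], [10]. It shows that, for deep SSMs, minimality cannot replace the assumption of a contracting controller and observer.

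The same scaffolding shows why Theorem 1 needs a global argument. Exchange the two layers of (7). Then $y^1$ can be assigned freely, and
$$x^1_{k+1}=-10x^1_k+y^1_k,\qquad x^2_{k+1}=10x^2_k+\mathcal S(y^1_k).$$
Let $y^1_k$ alternate between the centres of an even and an odd disc, so that the Jacobian is $(-1)^kI$. In the differential dynamics, $\delta x^2_k+(-1)^k\delta x^1_k$ is then multiplied by $10$ at each step, whatever the input variation. The controllability Gramian along this trajectory is singular at every horizon, although the model is globally controllable by Corollary 2. The same computation shows that Theorem 1 fails for time-varying scaffoldings, even linear ones.

## IV. Numerical Example

A controllable linear system of order $n$ can be steered in $n$ steps. The horizon in Theorem 1 cannot be bounded in terms of $n$ alone.

Take two scalar layers with transfer functions $(\lambda-a)/\lambda$ and $1/(\lambda-p)$, where $0<a<p<1$. Join them by the leaky ReLU $\mathcal S(v)=\max(\mu v,v)$, with $0<\mu<1$. The signal $y^1$ can be assigned freely, and
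$$x^1_{k+1}=ax^1_k+y^1_k,\qquad x^2_{k+1}=px^2_k+\mathcal S(y^1_k).$$
The initial state only translates the reachable set. From the origin, with $v_j=y^1_{N-1-j}$,
$$x^1_N=\sum_{j<N}a^jv_j,\qquad x^2_N=\sum_{j<N}p^j\mathcal S(v_j).$$

If $(a/p)^{N-1}\ge\mu$, then $p^j\mathcal S(v)\ge a^jv$ for all $v$ and all $j<N$. The reachable set then lies in the half-plane $x^2\ge x^1$.

If $(a/p)^{N-1}<\mu$, use only $v_0$ and $v_{N-1}$, and choose $v_0$ to give the desired $x^1_N$. Then $x^2_N$ is a continuous function of $v_{N-1}$ with slopes at least $\mu p^{N-1}-a^{N-1}>0$. It therefore takes every real value.

Thus the smallest horizon is exactly
$$N=2+\left\lfloor\frac{\log(1/\mu)}{\log(p/a)}\right\rfloor.$$
Take $a=0.98$, $p=0.99$ and $\mu=0.01$, the lower slope bound used in [1]. This two-state model needs $N=455$ steps, whereas every invertible linear scaffolding needs two.

## V. Conclusions

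For deep SSMs with square nonsingular layers and no inner pole at 1, controllability for all bi-Lipschitz scaffoldings is decided by the invertible linear ones. The same is true of minimality. A pole-zero comparison therefore certifies both properties globally, although they do not ensure global stabilisability by output feedback.

The proofs do not cover inner poles at 1, scaffoldings that raise the dimension, skip connections around a scaffolding, or observability without controllability. The general horizon comes from compactness and is not explicit. It remains open whether it always grows at most logarithmically in $\nu/\mu$, as it does in Section IV.
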